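# The Price of a Missing Last Layer in Contextual Bandits with Pre-Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained network arrives without its last layer. Since that layer is linear, replacing it looks like the easy part of fine-tuning. We show that it can be the whole difficulty. In Terekhov's model of $K$-armed contextual bandits with pre-training, regret $\widetilde O((KT)^{4/5})$ is attainable when the risk is convex on an ellipsoid shaped by the covariance of the pre-trained features. Whether a Euclidean ball would suffice was left open. For smooth networks and a Euclidean ball, we prove that the minimax regret of learners that evaluate the network $Q$ times is
$$T\min\{1,\sqrt{K/\log Q}\},$$
up to a factor $O((\log\log Q)^3)$, whenever $2\log(KT)\le\log Q\le\sqrt T$. Thus a polynomial budget leaves linear regret with $\log T$ actions, while an unlimited budget gives $\widetilde O(\sqrt K\,T^{3/4})$. If one-way functions exist, hardness persists when the network is public. For the ellipsoid, we find the sharp condition on the pre-trained weights: the requirement $2\epsilon_0^2d+\epsilon_\theta^2<\epsilon_c^2$ can be relaxed to $\epsilon_0^2+\epsilon_\theta^2<\epsilon_c^2$, and above this threshold exponentially many evaluations are necessary.

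## 1 Introduction

A common explanation for the success of fine-tuning is geometric. The loss of a neural network may be complicated, but pre-training places the weights in a convex region around a good solution, and gradient descent does the rest. This explanation leaves out one layer. The linear predictor on top of the network, or *head*, belongs to the new task, and pre-training supplies no value for it.

Terekhov [1] takes this into account for contextual bandits. The mean reward is $w^{*\top}\phi_{\theta^*}(x)$, and the learner receives an approximation $\theta_0$ of $\theta^*$ but no approximation of $w^*\in\mathbb R^d$. The algorithm of [1], Explore Twice then Commit (E2TC), fits the head by Ridge regression, runs stochastic gradient descent (SGD) on all weights, and then acts greedily. For moderate $K$ and $d$ its regret is $\widetilde O((KT)^{4/5})$.

Two conditions support this guarantee. First, the risk must be convex on a basin of radius $\epsilon_c$ in a norm defined by the covariance $\Sigma_0$ of the pre-trained features. This basin is long in every direction that regression cannot resolve. Section 5.1 of [1] acknowledges that this shape is artificial and leaves open how to avoid it. Second, the parameter error $\epsilon_\theta$ and the prediction error $\epsilon_0$ of pre-training must satisfy
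$$2\epsilon_0^2d+\epsilon_\theta^2<\epsilon_c^2. \tag{1.1}$$

We determine how far these conditions can be relaxed. Our main result concerns the natural replacement for the first one, convexity on a Euclidean ball. With two actions, the best regret available from polynomially many network evaluations then rises to $T/\sqrt{\log T}$, up to $\log\log T$ factors. Recovering the rate $T^{4/5}$ takes $\exp(\widetilde\Theta(T^{2/5}))$ evaluations. The lower bound holds for noiseless rewards, for any fixed $\epsilon_\theta>0$, and under (1.1). In the hard instances the risk is convex in the head for every $\theta$, and convex in $\theta$ on the whole domain for every head near $w^*$.

The matching upper bound shows that the obstacle is computational. With enough evaluations, a Euclidean basin of any radius larger than $\epsilon_\theta$ gives regret $\widetilde O(\sqrt K\,T^{3/4})$ for smooth networks, whatever their dimensions. As for the second condition, the factor $2d$ in (1.1) can be replaced by $1$ and by nothing smaller.

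Section 2 sets up the problem. Section 3 constructs the hard networks, and Section 4 develops the upper bound. Section 5 combines these parts into the main theorems, and Section 6 concludes. Routine proofs and external results are in the appendix.

### 1.1 Related Work

The closest work is [1], which proves only upper bounds. Fitting the head before fine-tuning was analyzed earlier by Kumar et al. [2]. For two-layer linear networks, they show that gradient flow from a poorly aligned head distorts the features and has large out-of-distribution error. Chua, Lei and Lee [3] prove a statistical lower bound for frozen representations, and Boursier and Flammarion [4] show that two-timescale fine-tuning learns new features in two-layer ReLU networks. These results concern particular training procedures. Our lower bounds cover every learner with a given budget.

Contextual bandits can be reduced to regression oracles [5], and GO-UCB [6] calls a least-squares oracle to reach a strongly convex basin. Our question is how much work it takes to reach the basin when all the nonlinear weights are already close to their targets. In numerical analysis this is a separable least-squares problem, usually treated by variable projection [7]. Basins of convexity for such problems were recently studied in [8]. Our construction also defeats variable projection, since its starting point is a spurious local minimum.

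Hiding a small bump in a high-dimensional space is a classical method in oracle complexity [9], and it gives lower bounds for neural bandits with large action sets [10]. Computational hardness of bandit learning for specially built classes appears in [11]. The new requirement here is to hide the bump while the given weights $\theta_0$ lie deep inside a jointly convex basin. For this we use the standard convexity of a quadratic divided by a positive concave function. Deriving hardness of learning from pseudorandom functions goes back to [12].

Our upper bound uses randomized Kaczmarz steps [13] and the idea, as in Zhang [14], of building a cover by enumerating the possible runs of an online algorithm. Its new ingredient is Lemma 4.1, which transfers information from the basin to heads far outside it.

## 2 Bandits and queries

### 2.1 Problem Formulation

In round $t\le T$ the learner sees a context $(X_{t,1},\dots,X_{t,K})\in\mathcal X^K$ with $K\ge2$, chooses $A_t\in[K]$, and observes a reward. The model is $f_{w,\theta}(x)=w^\top\phi_\theta(x)$, with $w\in\mathbb R^d$ and $\theta\in\mathbb R^{d_0}$. We write $J_\theta(x)$ for the Jacobian of $\phi_\theta(x)$ in $\theta$. The following three assumptions come from [1] and hold throughout.

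**Assumption 1 (Contexts).** The contexts are i.i.d., and every $X_{t,l}$ has the same marginal distribution $\mathcal D$.

**Assumption 2 (Realizability).** The reward is $r_t=f^*(X_{t,A_t})+\eta_t$, where $f^*=f_{w^*,\theta^*}$ and the $\eta_t$ are i.i.d., centered, and independent of the contexts.

**Assumption 3 (Regularity).** The weights $w^*,\theta^*$ lie in centered balls $\mathcal B_w,\mathcal B_\theta$ of radii $B_w,B_\theta$. On $\mathcal B_\theta$ we have $\|\phi_\theta(x)\|\le B_\phi$ and $\|J_\theta(x)\|_{\rm op}\le L_\phi$. Also $|\eta_t|\le B_\eta$.

The regret and the excess risk are
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_l f^*(X_{t,l})-f^*(X_{t,A_t})\Big),\qquad \mathcal E(w,\theta)=\|f_{w,\theta}-f^*\|_{\mathcal D}^2,$$
where $\|\cdot\|_{\mathcal D}$ is the norm of $L^2(\mathcal D)$. The learner is given $\theta_0$ with
$$\|\theta_0-\theta^*\|\le\epsilon_\theta,\qquad \mathcal E(w^*,\theta_0)\le\epsilon_0^2 .$$

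Let $0<\epsilon_c<1$. For $M\succeq0$ put $\|w\|_M^2=w^\top Mw$ and
$$\mathcal C_M=\{(w,\theta):\|w-w^*\|_M^2+\|\theta-\theta^*\|^2<\epsilon_c^2\}.$$
We call $\mathcal C_M$ a *basin* if it lies in $\mathcal B_w\times\mathcal B_\theta$ and $\mathcal E$ is convex on it. The *covariance basin* assumed in [1] has $M=\Sigma_0:=\mathbb E[\phi_{\theta_0}(X)\phi_{\theta_0}(X)^\top]$. A *round basin* has $M=I$. When $B_\phi\le1$, the first contains the second.

As in [1], the representation network is a black box. A *query* at $(\theta,x)\in\mathcal B_\theta\times\mathcal X$ returns $\phi_\theta(x)$ and all its existing derivatives in $\theta$. A *$Q$-query learner* makes at most $Q$ queries in total. It may be randomized, knows all the constants above, and has unlimited time and memory. E2TC makes at most $KT$ queries.

Our dimension-free upper bound needs one more condition. The hard instances that match it satisfy this condition too.

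**Assumption 4 (Smoothness).** We normalize $B_w=B_\theta=2$ and $B_\eta=1$. For some $L\ge1$, all $x$, all $\theta\in\mathcal B_\theta$, all unit vectors $z$ and all $l\ge0$,
$$\Big\|\tfrac{d^l}{ds^l}\phi_{\theta+sz}(x)\big|_{s=0}\Big\|\le L^l(l!)^2 .$$

In particular $B_\phi=1$ and $L_\phi=L$. By Cauchy's estimates, a fixed network with tanh, sigmoid or GELU activations, bounded inputs and normalized outputs satisfies the derivative bounds for some $L$.

### 2.2 From risk to regret

The following standard conversion saves a factor of order $\sqrt K$ over Theorem 2.1 of [1].

**Lemma 2.1 (Greedy policies).** *The policy that maximizes $f_{w,\theta}$ has expected regret at most $\sqrt{2K\mathcal E(w,\theta)}$ per round.*

*Proof.* Let $e_l=(f_{w,\theta}-f^*)(X_{t,l})$. If the chosen action $l$ differs from the best action $l^*$, the loss is at most $|e_l|+|e_{l^*}|\le(2\sum_i e_i^2)^{1/2}$. Apply Jensen's inequality and Assumption 1. ∎

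Least squares on the frozen features $\phi_{\theta_0}$, called *weak training* in [1], therefore loses at most $\sqrt{2K}\epsilon_0$ per round in the limit of many samples. This is the baseline that fine-tuning should beat.

## 3 Hiding the last layer

All our lower bounds use one family of networks. Its risk has a flat valley along which the head and the representation move together. The valley passes through the weights returned by weak training, and the optimum lies in a small dip elsewhere on its floor. The rim of the dip is not convex. However, a head near $w^*$ can be paired with a representation on the rim only by leaving the valley floor, and we make the valley walls curved enough to compensate.

### 3.1 The network

Fix $n\ge2$, $\epsilon_\theta\in(0,1)$, radii $0<\rho<\rho'<1$, and a width $\delta\in(0,1]$. Let $V\subset\mathbb R^n$ be a finite set of unit vectors at pairwise distances greater than $2\rho'$. Until Section 5.3 it will be a single point. Each $v\in V$ carries a map $h_v:\mathcal I\to[K]$ on a finite set $\mathcal I$.

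An input is a tuple
$$x=(\xi_1,\xi_2,i,j,b)\in\{\pm1\}^2\times[n]\times\mathcal I\times[K].$$
To draw a context, choose $(\xi_1,\xi_2,i,j)$ uniformly. The $K$ actions share these entries and receive the labels $b=1,\dots,K$ in uniformly random order. Assumption 1 holds with $\mathcal D$ uniform.

Let $\psi_0(t)=e^{-1/t^2}$ for $t>0$ and $\psi_0(t)=0$ otherwise. The cutoff
$$\psi(t)=\frac{\psi_0(\rho'^2-t)}{\psi_0(\rho'^2-t)+\psi_0(t-\rho^2)}$$
equals $1$ for $t\le\rho^2$ and $0$ for $t\ge\rho'^2$. For $\theta\in\mathbb R^n$ with $\|\theta\|\le B_\theta=2$, define
$$\vartheta=\theta/\epsilon_\theta,\qquad \chi_v(\theta)=\psi(\|\vartheta-v\|^2),\qquad W(\theta)=\frac1{1-\|\theta\|^2/8}\in[1,2].$$
The head is $w=(a,u)\in\mathbb R\times\mathbb R^n$, so $d=n+1$. For positive $\Lambda,\sigma,\gamma$, set
$$f_{w,\theta}(x)=\Lambda\xi_1a+\sigma\xi_2\sqrt{nW(\theta)}\,(u_i-a\vartheta_i)+\sigma\gamma\sqrt K\,a\sum_{v\in V}\chi_v(\theta)\mathbf 1\{b=h_v(j)\}. \tag{3.1}$$
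This expression is linear in $w$, so it defines $\phi_\theta$.

For some $v^*\in V$, let $w^*=(1,v^*)$ and $\theta^*=\epsilon_\theta v^*$. The pre-trained weights are $\theta_0=0$, and there is no noise. The reward is
$$f^*(x)=\Lambda\xi_1+\Delta\mathbf 1\{b=h_{v^*}(j)\},\qquad \Delta=\sigma\gamma\sqrt K. \tag{3.2}$$

The independent signs make the three terms of (3.1) orthogonal, and the $\chi_v$ have disjoint supports. Writing $y=u-a\vartheta$ and $c_v=\mathbb P_j[h_v(j)=h_{v^*}(j)]$, we obtain
$$\mathcal E=\Lambda^2(a-1)^2+\sigma^2W\|y\|^2+\sigma^2\gamma^2G,\qquad G=1+\sum_{v}\big(a^2\chi_v^2-2ac_v\chi_v\big). \tag{3.3}$$
At the pre-trained weights,
$$\mathcal E(w^*,\theta_0)=\sigma^2(1+\gamma^2),\qquad \Sigma_0=\mathrm{diag}(\Lambda^2,\sigma^2I_n). \tag{3.4}$$

### 3.2 Where the risk is convex

The valley floor is $\{a=1,\ y=0\}$. We show that convexity can fail only in the tube
$$\mathcal T=\{(w,\theta):\|y\|<\delta,\ \|\vartheta-v^*\|\ge\rho\}.$$

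**Lemma 3.1 (Convexity outside the tube).** *There is $\gamma_0\in(0,1]$, depending only on $\epsilon_\theta,\rho,\rho',\delta$, with the following property. If $\gamma\le\gamma_0$ and $\Lambda\ge5\sigma/\epsilon_\theta$, then $\nabla^2\mathcal E\succeq0$ at every point outside $\mathcal T$ with $|a|\le2$ and $\|\theta\|\le2$.*

The factor $W$ is essential. Without it, the second term of (3.3) would be constant in the directions parallel to the valley, and the rim would destroy convexity for every head.

*Proof.* Let dots denote derivatives along a line with direction $(\dot a,\dot u,\dot\theta)$. Then
$$\ddot y=-2\dot a\dot\theta/\epsilon_\theta,\qquad \ddot W-2\dot W^2/W=W^2\|\dot\theta\|^2/4 .$$
Put $p=W\|y\|\|\dot\theta\|$. Completing a square gives
$$\begin{aligned}\frac{d^2}{ds^2}\big(W\|y\|^2\big)&=2W\Big\|\dot y+\frac{\dot W}{W}y\Big\|^2+\Big(\ddot W-\frac{2\dot W^2}{W}\Big)\|y\|^2+2W\langle y,\ddot y\rangle\\&\ge\frac{p^2}4-\frac{4p|\dot a|}{\epsilon_\theta}\ \ge\ \frac{p^2}8-\frac{32\dot a^2}{\epsilon_\theta^2}.\end{aligned}$$
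The first term of (3.3) contributes $2\Lambda^2\dot a^2\ge50\sigma^2\dot a^2/\epsilon_\theta^2$. Since $W\ge1$,
$$\ddot{\mathcal E}/\sigma^2\ \ge\ \dot a^2+\tfrac18\|y\|^2\|\dot\theta\|^2+\gamma^2\ddot G. \tag{3.5}$$

If $\|\vartheta-v^*\|<\rho$, then $G=(a-1)^2$ near the point, and (3.5) is nonnegative.

Otherwise $\|y\|\ge\delta$. On the support of $\chi_v$ we have $\|\vartheta-v\|\le1$, so
$$\|\nabla\chi_v\|\le2\|\psi'\|_\infty/\epsilon_\theta,\qquad\|\nabla^2\chi_v\|_{\rm op}\le(4\|\psi''\|_\infty+2\|\psi'\|_\infty)/\epsilon_\theta^2 .$$
At most one bump is active near any point. Hence $|\ddot G|\le C_G(\dot a^2+\|\dot\theta\|^2)$ for some $C_G\ge1$ depending only on $\epsilon_\theta,\rho,\rho'$. With $\gamma_0^2=\delta^2/(8C_G)$, (3.5) is again nonnegative. ∎

The derivatives of the network are bounded in Appendix A.1, with the following result.

**Lemma 3.2 (Regularity of the network).** *Let $\gamma\le1$. For every $l\ge0$, the $l$-th derivative of $\phi_\theta(x)-(\Lambda\xi_1,0)$ along a unit direction has norm at most $C_1\sigma\sqrt{n+K}\,(l!)^2$, where $C_1$ depends only on $\epsilon_\theta,\rho,\rho'$.*

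### 3.3 The cost of finding the dip

**Lemma 3.3 (Search).** *Let $|\mathcal I|=2T$ and $Q\le(1/\rho')^{n-1}$. For every $Q$-query learner there are a unit vector $v$ and a map $h$ such that the instance with $V=\{v\}$ and $h_v=h$ has $\mathrm{Reg}_T\ge\Delta T/8$.*

*Proof.* Draw $v$ and $h$ independently and uniformly. Consider a *blind run*, in which the rewards follow (3.2) but queries are answered with the last term of (3.1) deleted. This run is independent of $v$.

In each round the index $j$ is new with probability at least $1/2$. In that case $h(j)$ is independent of everything the learner has seen, so it picks a wrong label with probability at least $1/2$. The blind run therefore has expected regret at least $\Delta T/4$.

Condition on the blind run. The real run, with the same contexts, map $h$ and random choices, coincides with it unless one of its queries satisfies $\|\vartheta-v\|\le\rho'$. This requires $\vartheta\neq0$ and an angle of at most $\arcsin\rho'$ between $v$ and $\vartheta$. For a fixed query, the probability is at most
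$$\frac{\int_0^{\rho'}s^{n-2}(1-s^2)^{-1/2}\,ds}{2\int_0^1s^{n-2}(1-s^2)^{-1/2}\,ds}\le\frac{(\rho')^{n-1}}2,$$
as the substitution $s\mapsto\rho's$ in the numerator shows. By a union bound, the runs coincide with conditional probability at least $1/2$. Regret is nonnegative in every run, so the average over $(v,h)$ is at least $\Delta T/8$. ∎

## 4 Learning outside the basin

A learner could enter a round basin by trying every head in a net, at a cost exponential in $d$. This section avoids that dependence by never requiring the head to be in the basin. Throughout, Assumption 4 holds and there is a round basin with $\epsilon_\theta<\epsilon_c$.

### 4.1 Two measures of progress

For any $w\in\mathbb R^d$, define
$$H(w,\theta)=\|(w^*-w)^\top\phi_\theta\|_{\mathcal D},\qquad S(w,\theta)=\|w^\top J_\theta(\theta^*-\theta)\|_{\mathcal D}.$$
If $H$ is large, a suitable step along $\phi_\theta(X)$ brings $w$ closer to $w^*$. If $S$ is large, a suitable step along $J_\theta(X)^\top w$ brings $\theta$ closer to $\theta^*$. Neither direction depends on rewards. The next lemma says that one of these steps is useful unless the risk is already small.

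**Lemma 4.1 (Risk of an arbitrary head).** *If $\|\theta-\theta^*\|<\epsilon_c$, then for every $w\in\mathbb R^d$ and every integer $k\ge3$,*
$$\sqrt{\mathcal E(w,\theta)}\le2S(w,\theta)+50Lk^3H(w,\theta)+2e^{-k}.$$

*Proof.* Inner products of functions are taken in $L^2(\mathcal D)$. Put
$$z=\theta^*-\theta,\quad \nu=w^*-w,\quad g(s)=f_{w^*,\theta+sz}-f^*,\quad F(s)=\|g(s)\|_{\mathcal D}^2,\quad\alpha=\|g(0)\|_{\mathcal D}.$$
Since $\sqrt{\mathcal E(w,\theta)}\le\alpha+H$, we may assume $\alpha>2e^{-k}$. The function $F$ is convex on $[0,1]$ and $F(1)=0$. Therefore
$$F'(0)\le-\alpha^2,\qquad\|g(s)\|_{\mathcal D}\le\alpha\quad(0\le s\le1).$$

We first bound the curvature of $F$. Let $g_k$ be the Taylor polynomial of $g$ at $0$ of degree $k-1$, and let $s_0=1/(eLk)$. On $[0,s_0]$ the remainder is at most $2L^kk!\,s_0^k\le2e^{-k}<\alpha$, so $\|g_k(s)\|_{\mathcal D}\le2\alpha$ there. Apply Markov's inequality (Lemma A.2) twice to the inner product of $g_k$ with an arbitrary unit vector. With $\kappa=2k^2/s_0=2eLk^3$, this gives
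$$\|g'(0)\|_{\mathcal D}\le2\kappa\alpha,\qquad\|g''(0)\|_{\mathcal D}\le2\kappa^2\alpha .$$
Consequently $F''(0)=2\|g'(0)\|_{\mathcal D}^2+2\langle g(0),g''(0)\rangle\le12\kappa^2\alpha^2$.

Next we use joint convexity. The function $\Psi(t,s)=\mathcal E(w^*+t\nu,\theta+sz)$ is convex near the origin. There,
$$\Psi_{tt}=2H^2,\qquad\Psi_{ss}=F''(0),\qquad\Psi_{ts}=2\langle g(0),\nu^\top J_\theta z\rangle+2\langle g'(0),\nu^\top\phi_\theta\rangle .$$
Its Hessian is positive semidefinite, so $|\Psi_{ts}|\le\sqrt{\Psi_{tt}\Psi_{ss}}\le5\kappa\alpha H$. The second summand of $\Psi_{ts}$ is at most $4\kappa\alpha H$ in absolute value. Hence
$$2|\langle g(0),\nu^\top J_\theta z\rangle|\le9\kappa\alpha H .$$

Finally, $g'(0)=(w+\nu)^\top J_\theta z$, and so
$$\alpha^2\le-F'(0)=-2\langle g(0),g'(0)\rangle\le2\alpha S+9\kappa\alpha H.$$
Divide by $\alpha$ and use $9\kappa+1\le50Lk^3$. ∎

### 4.2 A list of candidates

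The right step sizes depend on the unknown weights. Rounded step sizes work almost as well, and there are few enough of them to enumerate.

**Lemma 4.2 (Candidates from unlabeled inputs).** *Given $m\ge2$ independent inputs from $\mathcal D$ and at most $e^{7m}$ queries, one can build a list $\mathcal L$ of at most $e^{7m}$ pairs $(w,\theta)$ such that*
$$\mathbb E\min_{(w,\theta)\in\mathcal L}\sqrt{\mathcal E(w,\theta)}\le\frac{CL(\log m)^3}{\sqrt m},$$
*where $C$ is an absolute constant.*

*Proof.* Call the inputs $X_1,\dots,X_m$. For every integer sequence $(p_t,q_t)_{t\le m}$ with $\sum_t(p_t^2+q_t^2)\le5m$, start at $(w_1,\theta_1)=(0,\theta_0)$ and run
$$w_{t+1}=w_t+\frac{p_t}{\sqrt m}\phi_{\theta_t}(X_t),\qquad \theta_{t+1}=\Pi_{\mathcal B_\theta}\Big(\theta_t+\frac{q_t}{\sqrt m}\cdot\frac{J_{\theta_t}(X_t)^\top w_t}{4L}\Big),$$
where $\Pi$ is Euclidean projection. Let $\mathcal L$ contain the first $m$ iterates of every run. The number of sequences is at most $e^{5m}(\sum_{p\in\mathbb Z}e^{-p^2})^{2m}\le4^me^{5m}$. The list size and the number of queries are thus at most $m4^me^{5m}\le e^{7m}$.

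We now exhibit one good sequence. Let $z$ be an error vector and $g$ a direction with $\|g\|\le1$. Put $c=\langle g,z\rangle$, and round $c$ toward zero to a multiple $\bar c$ of $m^{-1/2}$. Then
$$\|z\|^2-\|z-\bar cg\|^2\ \ge\ 2\bar cc-\bar c^2\ \ge\ \max\{\bar c^2,\ c^2-1/m\}. \tag{4.1}$$
Choose $p_t/\sqrt m$ by this rule with $z=w^*-w_t$ and $g=\phi_{\theta_t}(X_t)$. Choose $q_t/\sqrt m$ by the same rule with $z=\theta^*-\theta_t$ and $g=J_{\theta_t}(X_t)^\top w_t/(4L)$.

By induction, neither error grows in norm. Indeed, $\|w^*-w_t\|\le2$ implies $\|w_t\|\le4$, so both directions have norm at most $1$ and (4.1) applies. The representation stays within $\epsilon_\theta$ of $\theta^*$, so the projection is never active.

The initial squared errors are at most $4$ and $1$. Summing the first bound in (4.1) gives $\sum p_t^2\le4m$ and $\sum q_t^2\le m$, so this sequence is among those enumerated. Sum the second bound and take expectations. Since $X_t$ is independent of $(w_t,\theta_t)$,
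$$\mathbb E\sum_{t\le m}H(w_t,\theta_t)^2\le5,\qquad\mathbb E\sum_{t\le m}S(w_t,\theta_t)^2\le32L^2 .$$
Average Lemma 4.1 over $t$ with $k=\lceil\log m\rceil+2$ and apply Cauchy–Schwarz. ∎

## 5 Analysis of the two basins

We now assemble the preceding lemmas. We treat round basins first, then covariance basins, and finally networks whose description is public. In this section $T\ge3$, and $P$ denotes a quantity bounded by a fixed polynomial in $d,B_w,B_\phi,L_\phi,B_\eta$ and $1/\Gamma$, where $\Gamma$ is the margin specified in each statement.

### 5.1 Main result

Fix $0<\epsilon_\theta<\epsilon_c\le1/6$ and $L\ge1$. Let $\mathcal P$ be the class of instances, of any dimensions, that satisfy Assumptions 1–4, have a round basin of radius $\epsilon_c$, and have $\|\theta_0-\theta^*\|\le\epsilon_\theta$. Let $\mathcal R(K,T,Q)$ be the minimax regret of $Q$-query learners on the $K$-armed instances in $\mathcal P$.

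**Theorem 5.1 (Minimax regret, round basin).** *If $2\log(KT)\le\log Q\le\sqrt T$, then*
$$c\,T\min\Big\{1,\sqrt{\frac K{\log Q}}\Big\}\ \le\ \mathcal R(K,T,Q)\ \le\ CL\,T\min\Big\{1,\sqrt{\frac K{\log Q}}\Big\}(\log\log Q)^3 .$$
*Here $C$ is absolute and $c>0$ depends only on $\epsilon_\theta,\epsilon_c$. The lower bound holds for all $Q\ge2$.*

For constant $K$ and $0<\beta<1/4$, regret $T^{1-\beta}$ therefore costs $\exp(\widetilde\Theta(T^{2\beta}))$ queries. At $\log Q=\sqrt T$ the regret is $\widetilde O(\sqrt K\,T^{3/4})$. The lower bound comes from a statement about each head dimension separately.

**Theorem 5.2 (Fixed head dimension, round basin).**

1. *For all $d\ge3$, $K\ge2$ and $Q\le(5\epsilon_c)^{-(d-2)}$, and every $Q$-query learner, there is a noiseless $K$-armed instance in $\mathcal P$ with head dimension $d$ such that (1.1) holds and*
$$\mathrm{Reg}_T\ge c\sqrt K\,\epsilon_0T,\qquad \epsilon_0^2=\mathcal E(w^*,\theta_0)\ge\frac{c}{d+K}.$$
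*Here $c>0$ depends only on $\epsilon_\theta,\epsilon_c$. The risk of this instance is convex on all of $\{\|w-w^*\|<\epsilon_c\}\times\mathcal B_\theta$.*

2. *Under Assumptions 1–3 and a round basin, let $\Gamma=\epsilon_c^2-\epsilon_\theta^2$ and $N=(1+3B_w/\sqrt\Gamma)^d$. Some $NKT$-query learner has regret at most $P\sqrt K\,T^{4/5}\log T$.*

Below the budget in part 1, no learner improves the guarantee $\sqrt{2K}\epsilon_0T$ of weak training by more than a constant factor. For $B_w=2$ and $\epsilon_\theta\le\epsilon_c/2$ we have $N\le(8/\epsilon_c)^d$. The missing head thus costs a factor $\exp(\Theta(d\log(1/\epsilon_c)))$ in queries. Part 2 restarts SGD from a net of heads and is proved in Appendix A.2.

*Proof of Theorem 5.2, part 1.* Use the network (3.1) with $n=d-1$ and
$$\rho=4\epsilon_c,\quad\rho'=5\epsilon_c,\quad\delta=\epsilon_c,\quad\gamma=\gamma_0,\quad\Lambda=\tfrac12,\quad\sigma=\frac{c_1}{\sqrt{n+K}}. \tag{5.1}$$
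Choose $c_1>0$ so that $C_1c_1\le1/2$, $10c_1\le\epsilon_\theta$ and $4c_1^2<\epsilon_c^2-\epsilon_\theta^2$. The first condition gives Assumption 4 with $L=1$, by Lemma 3.2. The second makes Lemma 3.1 applicable. The third gives (1.1), because $\sigma^2\le\epsilon_0^2\le2\sigma^2$ by (3.4).

Suppose that $\|w-w^*\|<\epsilon_c$ and $\|\vartheta-v^*\|\ge\rho$. From
$$y=(u-v^*)+(1-a)v^*-a(\vartheta-v^*)$$
we get $\|y\|\ge\frac56\cdot4\epsilon_c-2\epsilon_c\ge\delta$. Thus the convex set $\{\|w-w^*\|<\epsilon_c\}\times\mathcal B_\theta$ avoids $\mathcal T$, and $\mathcal E$ is convex on it. This set contains $\mathcal C_I$, and it lies in the domain because $\sqrt2+1/6<2$.

Lemma 3.3 now gives $\mathrm{Reg}_T\ge\gamma_0\sigma\sqrt K\,T/8\ge\gamma_0\sqrt K\,\epsilon_0T/12$. ∎

*Proof of Theorem 5.1.* For the lower bound, apply part 1 of Theorem 5.2 with $d=2+\lceil\log Q/\log(6/5)\rceil$. The regret is at least a constant times $T\sqrt{K/(K+\log Q)}$.

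For the upper bound, note that every learner has regret at most $4T$. Let $m=\lfloor(\log Q)/14\rfloor$. If $m<2$, this trivial bound suffices. Otherwise, act arbitrarily for $m$ rounds and build the list of Lemma 4.2 from $X_{1,1},\dots,X_{m,1}$. Then run Exp4 (Lemma A.3) on the greedy policies of its members. This takes at most $KTe^{7m}\le Q$ queries. The later contexts are independent of the list, so Lemmas 2.1 and 4.2 give
$$\mathrm{Reg}_T\le4m+6\sqrt{14KTm}+T\sqrt{2K}\,\frac{CL(\log m)^3}{\sqrt m}.$$
Since $m\le\sqrt T$, the last term dominates up to an absolute constant. ∎

These instances also show that a positive definite $\Sigma_0$ does not make weak training a no-regret method, contrary to the remark closing Section 3.2 of [1]. At $\theta_0$ all actions in a context have identical features, so weak training loses $\Delta(1-1/K)$ per round. That remark omits the additive approximation error $\epsilon_0$.

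### 5.2 The threshold for covariance basins

We return to the basin assumed in [1] and ask how accurate pre-training has to be.

**Theorem 5.3 (Sharp condition on $\theta_0$).** *Fix $\epsilon_0,\epsilon_\theta,\epsilon_c\in(0,1)$, and let $\Gamma=\epsilon_c^2-\epsilon_0^2-\epsilon_\theta^2$. Consider instances that satisfy Assumptions 1–3 and have a covariance basin.*

1. *If $\Gamma>0$, then E2TC with suitable hyperparameters has regret at most $P\sqrt K\,T^{4/5}\log T$.*

2. *If $\Gamma<0$, there are $c,C>0$, depending only on $\epsilon_0,\epsilon_\theta,\epsilon_c$, with the following property. For every $d\ge3$ and every learner with at most $e^{cd}$ queries, some noiseless two-armed instance with head dimension $d$, $B_w,B_\theta\le C$ and $B_\phi,L_\phi\le C\sqrt d$ has $\mathrm{Reg}_T\ge cT$.*

Take $d$ to be a large multiple of $\log T$ in part 2. It follows that no learner with polynomially many queries has a regret bound $T^{1-\beta}$, $\beta>0$, even with a prefactor polynomial in $d$ and the bounds of Assumption 3. Some growth of $B_wB_\phi$ is unavoidable here. The inclusion $\mathcal C_{\Sigma_0}\subset\mathcal B_w\times\mathcal B_\theta$ forces $\Sigma_0\succeq(\epsilon_c/B_w)^2I$, and hence $B_wB_\phi\ge\epsilon_c\sqrt d$. Part 1 is proved in Appendix A.2.

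*Proof of part 2.* By continuity we can choose $0<\sigma<\epsilon_0$ and $0<2\delta<\rho<\rho'<1$ such that
$$\sigma^2(\rho-2\delta)^2+\epsilon_\theta^2\rho^2\ge\epsilon_c^2. \tag{5.2}$$
Use (3.1) with $n=d-1$, $K=2$ and $\Lambda=5/(\epsilon_\theta\delta)$. Take $\gamma\le\gamma_0$ small enough that $\sigma^2(1+\gamma^2)\le\epsilon_0^2$. By (3.4), pre-training has the required accuracy, and $\mathcal C_{\Sigma_0}$ is the set
$$\Lambda^2(a-1)^2+\sigma^2\|u-v^*\|^2+\epsilon_\theta^2\|\vartheta-v^*\|^2<\epsilon_c^2 .$$
On this set $|a|\le2$, $\|\theta\|\le2$, $\|w\|\le B_w:=3+1/\sigma$, and $|a-1|\|\vartheta\|\le\delta$. If one of its points belonged to $\mathcal T$, we would have
$$\|u-v^*\|\ge\|\vartheta-v^*\|-\|y\|-|a-1|\|\vartheta\|\ge\rho-2\delta,$$
contradicting (5.2). By Lemma 3.1, the set is a basin. Lemma 3.2 bounds $B_\phi$ and $L_\phi$. Since $\Delta$ does not depend on $d$, Lemma 3.3 finishes the proof. ∎

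### 5.3 Public networks

In Lemma 3.3, a learner that could read the code of the network would find $v^*$ in it. We now put a bump at every word of an error-correcting code, so that the same network serves for all targets.

**Theorem 5.4 (Hardness without a black box).** *Suppose that one-way functions exist. Let $0<\epsilon_\theta<\epsilon_c$ be sufficiently small rationals. There are networks $\phi^{(\ell)}$ with $d=\Theta(\ell)$, computable together with their Jacobians in time polynomial in $\ell$ and the precision, with the following property. For every learner running in time polynomial in $\ell$ and $T$, every $p\in\mathbb N$ and all large $\ell$, some two-armed instance in $\mathcal P$ with network $\phi^{(\ell)}$ has*
$$\mathrm{Reg}_T\ge cT/\sqrt\ell\qquad\text{at }T=\ell^p .$$
*Here $c>0$ depends only on $\epsilon_\theta,\epsilon_c$.*

Since $p$ is arbitrary, this rules out regret $\mathrm{poly}(d)\,T^{1-\beta}$ in polynomial time for every $\beta>0$.

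*Proof.* Take the code and the pseudorandom functions of Lemma A.4, and assume $25\epsilon_c^2\le\tau$ and $\epsilon_c\le1/6$. Let $V$ consist of the codewords divided by $\sqrt n$. Set $\mathcal I=\{0,1\}^\ell$, and let $h_v$ be the pseudorandom function whose key is encoded by $v$. Use the parameters (5.1), decreasing $\gamma$ and $\sigma$ by factors of at most $2$ so that $\gamma$ and $\Delta$ are powers of two.

If $\|\vartheta-v\|\le\rho'$, the signs of $\vartheta$ and $v$ differ in at most $\rho'^2n\le\tau n$ places, because each disagreement contributes at least $1/n$ to the squared distance. Decoding the signs of $\theta$ therefore identifies the only bump that can be active. So the bumps have disjoint supports and the network is efficiently computable. The proof of Theorem 5.2 shows that every choice of $v^*\in V$ gives an instance in $\mathcal P$.

By (3.2), the bandit can be simulated from oracle access to $h_{v^*}$ alone. Consider the test that simulates the learner, picks a random round, and accepts if the learner chose the best action in that round. With a uniformly random function as the oracle, it accepts with probability at most $1/2+T2^{-\ell}$. With a pseudorandom function it must therefore accept with probability at most $2/3$ for large $\ell$. The regret, averaged over keys, is at least $\Delta T/3$. ∎

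## 6 Conclusion

The covariance-shaped basin of [1] does real work: it lets regression place the head where gradient descent can start. This succeeds up to the threshold $\epsilon_0^2+\epsilon_\theta^2=\epsilon_c^2$, and no query-efficient method succeeds on all instances above it. With a round basin, smooth networks remain learnable at a dimension-free rate, but the regret per round falls only as the inverse square root of the logarithm of the query budget, up to $\log\log Q$ factors.

Three questions remain. Our bounds differ by a factor $(\log\log Q)^3$. The dimension-free upper bound uses Assumption 4, and we do not know whether a bounded Jacobian suffices. Finally, our hard networks are purpose-built, as the model of [1] allows. It would be useful to know which standard architectures can contain a valley like that of Section 3.

## A Appendix

### A.1 Proof of Lemma 3.2

Here $C$ depends only on $\epsilon_\theta,\rho,\rho'$ and may change between occurrences.

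We first show that $|\psi^{(l)}|\le C^{l+1}(l!)^{3/2}$. The function $\psi$ is analytic on $(\rho^2,\rho'^2)$ and constant on either side, so only points near the two endpoints matter. Take a point of the interval at a small distance $t$ from an endpoint. On the complex disc of radius $t/4$ around it, either $\psi$ or $1-\psi$ is bounded by $Ce^{-1/(2t^2)}$. For $l\ge1$, Cauchy's estimate gives
$$|\psi^{(l)}|\le C\,l!\,(4/t)^le^{-1/(2t^2)},$$
and $t^{-l}e^{-1/(2t^2)}\le(l/e)^{l/2}\le\sqrt{l!}$.

Along a unit-speed line, $\chi_v=\psi\circ p$ for a quadratic $p$ with $p''=2/\epsilon_\theta^2$, and $|p'|\le2/\epsilon_\theta$ on the support of $\chi_v$. The chain rule gives
$$(\psi\circ p)^{(l)}=\sum_{0\le i\le l/2}\frac{l!}{i!\,(l-2i)!}\,\psi^{(l-i)}(p)\,(p')^{l-2i}(p''/2)^i .$$
Since $(l-i)!/(i!\,(l-2i)!)\le2^l$, this is at most $C^{l+1}(l!)^{3/2}$ in absolute value.

Along the same line, $\sqrt W$ and $\vartheta_i\sqrt W$ extend holomorphically to $|s|\le1/4$ and are bounded by $C$ there. This is because the polynomial $\|\theta\|^2+2s\langle\theta,z\rangle+s^2$ has modulus below $6$ on that disc. Their $l$-th derivatives are thus at most $C^{l+1}l!$.

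The vector $\phi_\theta(x)-(\Lambda\xi_1,0)$ has at most two nonzero coordinates. They are combinations of these functions with coefficients at most $\sigma\sqrt{n+K}$, and at most one bump is active. The claim follows because $\sup_lC^{l+1}/\sqrt{l!}<\infty$. ∎

### A.2 Proofs of the upper bounds in Theorems 5.2 and 5.3

Both proofs use a version of the containment theorem of [1, Theorem 4.3]. We include its short proof.

**Lemma A.1 (SGD in a convex ball).** *Let $\mathcal E\ge0$ vanish at $\omega^*$ and be convex on the open ball of radius $\epsilon_c<1$ around it. Suppose that unbiased stochastic gradients have norm at most $D$ on this ball, and that $\|\omega_1-\omega^*\|^2\le\epsilon_c^2-\Gamma/2$ with $0<\Gamma<1$. Run $m$ steps of SGD with step size $\zeta=\Gamma/(16D\sqrt{m\log T})$. With probability at least $1-1/T$, the iterates stay in the ball and the average $\bar\omega$ of $\omega_1,\dots,\omega_m$ satisfies*
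$$\mathcal E(\bar\omega)\le\frac{8D}\Gamma\sqrt{\frac{\log T}m}.$$

*Proof.* As long as $\omega_1,\dots,\omega_t$ lie in the ball, convexity gives
$$\|\omega_{t+1}-\omega^*\|^2+2\zeta\sum_{s\le t}\mathcal E(\omega_s)\le\epsilon_c^2-\Gamma/2+\zeta^2D^2m+Z_t .$$
Here $Z$ is a martingale, stopped at the first exit, with increments bounded by $4\zeta D$. By the maximal Hoeffding–Azuma inequality, with probability at least $1-1/T$,
$$\max_{t\le m}Z_t\le4\zeta D\sqrt{2m\log T}=\Gamma/\sqrt8 .$$
Also $\zeta^2D^2m\le\Gamma/256$. On this event the right side of the first display is below $\epsilon_c^2$. By induction no exit occurs, and $\sum_{s\le m}\mathcal E(\omega_s)\le1/(2\zeta)$. Jensen's inequality finishes the proof. ∎

Below we take $m=\lceil T^{4/5}\rceil$ and use gradients of the squared error on uniformly chosen actions. If exploration would last longer than $T$ rounds, the claimed bounds are trivial.

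*Proof of Theorem 5.2, part 2.* The ball $\mathcal B_w$ has a $\sqrt{\Gamma/2}$-net of at most $N$ points. For each point $w$ of the net, run SGD from $(w,\theta_0)$ on the same $m$ samples, stopping any run that would leave the domain. The run started nearest to $w^*$ satisfies Lemma A.1 with $D\le P$. Then run Exp4 on the greedy policies of the outputs. This takes at most $NKT$ queries. By Lemma 2.1, the regret is at most
$$P\big(m+\sqrt{KT\log N}+T\sqrt K\,(\log T/m)^{1/4}\big),$$
which has the claimed form. ∎

*Proof of Theorem 5.3, part 1.* Let $\mu=\mathbb E[f^*(X)\phi_{\theta_0}(X)]$, and define $\lambda$ by $\sqrt\lambda\,(1+3B_w)=\Gamma/6$. Apply Hoeffding's inequality to each entry. After $P\log T$ rounds of uniform exploration, with probability at least $1-1/T$, the empirical averages satisfy
$$\|\widehat\Sigma-\Sigma_0\|_{\rm op}\le\lambda,\qquad\|\widehat\mu-\mu\|\le\lambda .$$
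Put $M=\widehat\Sigma+2\lambda I$, so that $M\succeq\Sigma_0+\lambda I$ and $\|M-\Sigma_0\|_{\rm op}\le3\lambda$. The Ridge estimate $w_0=M^{-1}\widehat\mu$ satisfies
$$\|w_0-w^*\|_M=\|\widehat\mu-Mw^*\|_{M^{-1}}\le\|\mu-\Sigma_0w^*\|_{M^{-1}}+\Gamma/6 .$$
The first term carries no factor of $d$. By Cauchy–Schwarz and $M\succeq\Sigma_0$,
$$\|\mu-\Sigma_0w^*\|_{M^{-1}}=\sup_{\|z\|_M\le1}\mathbb E\big[z^\top\phi_{\theta_0}(X)\,(f^*-f_{w^*,\theta_0})(X)\big]\le\epsilon_0 .$$
Hence $\|w_0-w^*\|_M^2+\epsilon_\theta^2\le\epsilon_c^2-\Gamma/2$.

The second stage of E2TC is SGD in the coordinates $(M^{1/2}w,\theta)$. In these coordinates the ball of radius $\epsilon_c$ is $\mathcal C_M\subset\mathcal C_{\Sigma_0}$. On it the risk is convex, the projections of E2TC are inactive, and the gradients are bounded by $P$. Lemmas A.1 and 2.1 bound the regret by $P(\log T+m+T\sqrt K(\log T/m)^{1/4})$. ∎

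### A.3 External results

**Lemma A.2 (Markov's inequality for polynomials, [15]).** *A real polynomial of degree at most $k$ that is bounded by $1$ in absolute value on an interval of length $s_0$ has derivative bounded by $2k^2/s_0$ on that interval.*

**Lemma A.3 (Exp4, [16]; [17, Theorem 18.1]).** *With $K$ actions, $N$ policies and rewards in an interval of length $B$, the expected total reward of Exp4 over $T$ rounds is at least that of any one of the policies minus $B\sqrt{2KT\log N}$.*

**Lemma A.4 (Codes and pseudorandom functions).**

1. *[18] There are an absolute $\tau>0$ and codes $\{0,1\}^\ell\to\{\pm1\}^n$ with $n=\Theta(\ell)$ that can be encoded, and decoded from any $\tau n$ errors, in polynomial time.*
2. *[12, 19] If one-way functions exist, there is a polynomial-time computable family of maps $\{0,1\}^\ell\to\{1,2\}$, indexed by keys in $\{0,1\}^\ell$, such that every randomized polynomial-time oracle algorithm has negligible advantage in distinguishing a random member from a uniformly random map.*
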